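# What Does an Input-Layer Penalty Regularize? Implicit Weight Decay and the Loss of Variable Selection in Deep Nuisance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

To cope with irrelevant covariates, the mediation method DeepMed fits its nuisance functions by ReLU networks with an $L_1$ penalty on the input layer alone. Rescaling the weights makes this penalty arbitrarily small without changing the network, so we ask what it does during training. We answer for continuous-time training with the squared loss, at any depth, width and penalty level, assuming only that the objective falls below its value at the zero network. (1) The explicit penalty fades, and the unpenalized layers acquire an implicit weight decay. With $L$ hidden layers, the network at time $t$ is asymptotically stationary for a fully penalized objective whose penalty level has order $t^{-L/(L+2)}$. (2) With one hidden layer, the limiting regularizer of gradient flow is an $\ell_{2/3}$ quasi-norm over hidden units. (3) Variable selection does not survive. For almost every design, the network eventually uses every covariate unless the product of residual and slope tends to zero at every observation. Its error in value and slope also has a lower bound that grows with the ambient dimension.

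## 1 Introduction

Deep neural networks (DNNs) are now standard nuisance estimators in semiparametric causal inference (Farrell et al., 2021). Xu, Liu and Liu (2022) brought them to mediation analysis with DeepMed. They proved efficiency when the nuisance functions have low-dimensional structure and are estimated by empirical risk minimization over networks with bounded weights.

Their experiments exploit this structure through an $L_1$ penalty on the input layer. In one setting with 100 covariates, the penalty cuts the bias of the estimated direct effect from $-0.266$ to $-0.025$ (their Table A2). They present it as a heuristic (their Remark 8) that leaves the hidden layers unregularized and is not meant to sparsify the architecture.

Existing theory does not describe this procedure, for two reasons.

(1) Guarantees for input-layer penalties concern minimizers whose remaining layers are penalized or bounded (Feng and Simon, 2017; Dinh and Ho, 2020). Gradient training imposes no such bound. Without one, the objective has no stationary point with a nonzero input layer.

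(2) Results on training trajectories concern other objectives. Lyu and Li (2020), Ji and Telgarsky (2020) and Tsilivis et al. (2024) treat exponential-type losses after the data have been perfectly classified. For the squared loss, unpenalized ReLU training admits essentially no explicit regularizer (Vardi and Shamir, 2021). Boursier et al. (2025) treat a vanishing weight decay on all parameters, assuming smoothness, a bounded trajectory and a nondegenerate manifold of minima.

We therefore ask which part of the network the input-layer penalty regularizes. In the long run, it regularizes the hidden layers and stops selecting inputs. To our knowledge, the following results give the first description of these dynamics.

- **Implicit weight decay.** At any depth, the hidden weights diverge at a power rate and the network becomes asymptotically stationary for a fully penalized objective (Theorem 2). The penalty level $\lambda$ is fixed, and we assume no interpolation, boundedness or nondegeneracy.
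- **The limiting problem.** We identify it for one hidden layer and arbitrary data (Theorem 3). We also identify it at any depth for almost every response vector, once the objective is small (Theorem 4). It does not involve $\lambda$.
- **Statistical consequences.** Covariates are retained in an all-or-none fashion (Theorem 5), and irrelevant ones incur an error that no choice of $\lambda$ or architecture removes (Theorem 6).

All proofs are in the appendices.

## 2 Definition and training of the input-penalized network

### 2.1 Definition of the objective

Let $(x_i,y_i)_{i\le n}$, with $x_i\in\mathbb R^p$, be the sample used to fit one nuisance function, and let $X$ be the $n\times p$ design matrix. With $L\ge1$ hidden layers of arbitrary widths, set
$$g_\theta(x)=A_L\,\sigma\big(\cdots A_1\,\sigma(W\bar x)\big),\qquad \bar x=(1,x),\quad \theta=(W,A),\quad A=(A_1,\dots,A_L),$$
where $\sigma$ is the ReLU. Deeper biases can be represented through a constant unit; Remark 7 treats separate unpenalized biases. The objective is
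$$F(\theta)=\mathcal R(\theta)+\lambda\|W\|_1,\qquad \mathcal R(\theta)=\frac1{2n}\sum_i\rho_i^2,\qquad \rho_i=g_\theta(x_i)-y_i,$$
with $\lambda>0$. Matrix norms are entrywise, and $|\cdot|$ is the Euclidean norm.

Gradients are those of backpropagation. At $(x,\theta)$, replace each ReLU by multiplication with a frozen gate. The gate is $1$ at a positive preactivation, $0$ at a negative one, and any number in $[0,1]$ at zero. Let $\mathcal Dg(x,\theta)$ be the convex hull of the resulting gradients in $(x,\theta)$. For $(G_i,J_i)\in\mathcal Dg(x_i,\theta)$ and $S\in\partial\|W\|_1$, put
$$u=\frac1n\sum_i\rho_iJ_i,\qquad v=u+\lambda(S,0).$$
These vectors form the sets $\mathcal D\mathcal R(\theta)$ and $\mathcal DF(\theta)$. The vector $G_i\in\mathbb R^p$ is the slope of the network at $x_i$.

These set-valued maps are locally bounded and have closed semialgebraic graphs. Along any absolutely continuous curve, at almost every time, all their elements obey the chain rule (Bolte and Pauwels, 2021). Here this follows layer by layer, because an absolutely continuous function has derivative zero almost everywhere on its zero set.

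A network with frozen gates is homogeneous of degree $1$ in $W$ and of degree $L$ in $A$. Euler's identity gives a variant of the balance law of Du et al. (2018):
$$L\langle v_W,W\rangle-\langle v_A,A\rangle=L\lambda\|W\|_1\qquad\text{for all }v\in\mathcal DF(\theta).\tag{1}$$
In particular, every stationary point has $W=0$.

### 2.2 Training trajectories and their power law

Fix $q\in\{2,\infty\}$. Write $\|\cdot\|$ for the $\ell_q$ norm and $\|\cdot\|_*$ for its dual. We make two assumptions.

i. **Steepest descent:** $\theta:[0,\infty)\to\mathbb R^{\dim\theta}$ is locally absolutely continuous, and for almost every $t$ some $v=v(t)\in\mathcal DF(\theta(t))$ satisfies $-\langle v,\dot\theta\rangle=\|v\|_*^2=\|\dot\theta\|^2$.

ii. **Nontrivial fit:** $F(\theta(t_0))<|y|^2/(2n)$ for some $t_0$.

For $q=2$, Assumption i is gradient flow. For $q=\infty$, it is sign descent up to a change of time, which is Adam without its momentum and stabilizing constant. Solutions need not be unique, and our results cover all of them.

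Since $\dot F=-\|v\|_*^2$, the objective decreases to a limit $F_\infty$. Put $E=F-F_\infty$ and $r=1+\|\theta\|$. Call $\mathcal T\subset[1,\infty)$ a set of *typical times* if its complement has finite measure under $dt/t$.

**Proposition 1.** *Under Assumption i, either $\theta(t)$ converges to a point where $0\in\mathcal DF$, or there are a rational $\ell>0$ and a constant $c>0$ such that*
$$Er^\ell\to c,\qquad \frac{\ell E}{r^2}\sim\frac1{(\ell+2)t}.\tag{2}$$
*In the second case there is a set $\mathcal T$ of typical times along which*
$$r\|v\|_*\sim\ell E,\qquad -\langle v,\theta\rangle\sim\ell E.\tag{3}$$

We fix this $\mathcal T$ from now on. The proof adapts the characteristic exponents of Kurdyka, Mostowski and Parusiński (2000) to nonsmooth steepest descent. For smooth gradient trajectories at infinity, see Grandjean (2007) and Do et al. (2026).

## 3 Implicit regularization induced by the input-layer penalty

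### 3.1 Weight decay on the unpenalized layers

The implicit penalty will be
$$\Omega(\theta)=\|W\|_1+\tfrac12\|A\|^2.$$

**Theorem 2.** *Under Assumptions i–ii, the second case of Proposition 1 holds with $0<\ell\le L$. Moreover:*

*(a) $\|A(t)\|\sim\{\ell(\ell+2)ct\}^{1/(\ell+2)}$.*

*(b) Along $\mathcal T$, $\lambda\|W\|_1\sim(\ell/L)E\to0$.*

*(c) Put*
$$s(t)=\{(\ell+2)\lambda t\}^{1/(L+2)},\qquad \varepsilon(t)=\lambda s(t)^{-L}.$$
*The parameter $\tilde\theta=(\tilde W,\tilde A)=(s^LW,A/s)$ represents the same function as $\theta$. Along $\mathcal T$, there are $\tilde u\in\mathcal D\mathcal R(\tilde\theta)$ with*
$$\operatorname{dist}\Big(-\frac{\tilde u_W}{\varepsilon},\,\partial\|\tilde W\|_1\Big)\to0,\qquad \frac{\|\tilde u_A\|_*}{\varepsilon\|\tilde A\|}\to1,\qquad \frac{-\langle\tilde u_A,\tilde A\rangle}{\varepsilon\|\tilde A\|^2}\to1,\tag{4}$$
*and $L\|\tilde W\|_1\sim\|\tilde A\|^2$.*

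With equalities in place of limits, (4) says exactly that $0\in\tilde u+\varepsilon\,\partial\Omega(\tilde\theta)$. Thus the network is stationary for $\mathcal R+\varepsilon(t)\Omega$, up to errors that are negligible relative to the penalty's own gradient. The effective level is
$$\varepsilon(t)\asymp\lambda^{2/(L+2)}\,t^{-L/(L+2)}.$$

Under gradient flow, the hidden layers receive ordinary weight decay. Under sign descent, they receive a sup-norm penalty. After rescaling, the latter corresponds to the bound on hidden weights that Xu et al. (2022) impose in their theory.

### 3.2 The limiting networks: Selection of hidden units

By Theorem 2, $\tilde\theta$ is bounded at late typical times exactly when $\ell=L$. In that case every limit point is stationary for the *unpenalized* risk. We prove $\ell=L$ in two settings.

For $L=1$, write $g_\theta(x)=\sum_ja_j\sigma(\langle w_j,\bar x\rangle)$. The vectors $\beta_j=|a_j|w_j$ are unchanged by rescaling.

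**Theorem 3.** *Let $L=1$ and assume i–ii. Then $\ell=1$.*

*Let $(W^*,a^*)$ be a limit point of $\tilde\theta$ along $\mathcal T$, with corresponding vectors $\beta_j^*$, and put $\mathcal S=\{j:\beta_j^*\ne0\}$. Let $\mathcal A$ consist of the $(\beta_j)_{j\in\mathcal S}$ that give the same preactivation signs in $\{-,0,+\}$ as $\beta^*$ and, with output signs $\operatorname{sign}a_j^*$, the same fitted values.*

*(a) If $q=2$, then $|a_j^*|^3=\|\beta_j^*\|_1$, and $\beta^*$ minimizes $\sum_{j\in\mathcal S}\|\beta_j\|_1/\|\beta_j^*\|_1^{1/3}$ over $\mathcal A$. This is the first-order condition on $\mathcal A$ for minimizing*
$$\sum_j\|\beta_j\|_1^{2/3}.$$

*(b) If $q=\infty$, then $\beta^*$ minimizes $\sum_{j\in\mathcal S}\|\beta_j\|_1$ over $\mathcal A$.*

The penalty in (a) is concave across hidden units, so it favours narrow networks. Penalties of this kind have been imposed deliberately for pruning (Nakhleh and Nowak, 2025), including by penalizing all factors of a product (Kolb et al., 2025). Here one emerges although a factor is left unpenalized.

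**Theorem 4.** *Fix the design and the architecture. For Lebesgue-almost every $y\in\mathbb R^n$ there is $\eta>0$, independent of $\lambda$, with the following property. If Assumption i holds and $F(\theta(t_0))<\eta$ for some $t_0$, then $F_\infty=0$ and $\ell=L$. Along $\mathcal T$:*

*(a) $\mathcal R(\theta(t))=O(t^{-2L/(L+2)})$.*

*(b) Every limit point $\theta^*$ of $\tilde\theta$ is a KKT point of*
$$\min\ \Omega(\theta)\quad\text{subject to}\quad g_\theta(x_i)=y_i\ \text{ for all }i.$$
*That is, $\theta^*$ is feasible and $-\sum_i\nu_iJ_i\in\partial\Omega(\theta^*)$ for some $\nu\in\mathbb R^n$ and gradients $J_i$ at $\theta^*$.*

*(c) For some $c'>0$ and all large $t$, each first-layer unit either has incoming weights exactly zero or has outgoing weights of norm at least $c'\|A\|$.*

If the architecture can interpolate $y$, rescaling an interpolant shows that $\{F<\eta\}$ is a nonempty open set for every $\lambda$. Theorem 4 assumes no constraint qualification. The required one is proved for almost every $y$.

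## 4 Statistical consequences for nuisance estimation

Measure the use of covariate $j$ by
$$I_j(t)=\frac1n\sum_i\rho_i(t)^2\,G_{ij}(t)^2.$$
If the covariate is dropped, meaning that its column of $W$ vanishes, then $I_j=0$. All the $I_j$ vanish exactly when every observation is fitted perfectly or has zero slope.

**Theorem 5 (All or none).** *Fix $y$. For Lebesgue-almost every design $X$, the following holds for every architecture, every $\lambda>0$ and every trajectory satisfying i–ii. If $t_k\to\infty$ in $\mathcal T$ and $\liminf_k\max_jI_j(t_k)>0$, then*
$$\liminf_k\ \frac{\min_jI_j(t_k)}{\max_jI_j(t_k)}>0.$$
*In particular, no covariate is dropped at time $t_k$ for large $k$.*

The conclusion holds almost surely if $(X,y)$ has a joint density. It also holds almost surely if $X$ has a density and $y$ is discrete, as for a propensity score.

The next result quantifies the cost. Fix any design, and let $P$ be the orthogonal projection onto its column space. We add one assumption.

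iii. **Regression model:** $y_i=g_0(x_i)+\xi_i$, with independent centred errors satisfying $|\xi_i|\le B$ and $\operatorname{Var}\xi_i\ge1/B$. The slopes $h_i=\partial_1g_0(x_i)$ satisfy $|h_i|\le B$, and $\mathsf d=\sum_iP_{ii}h_i^2>0$.

**Theorem 6.** *Under Assumption iii, there are $c_1,C_1>0$ depending only on $B$ such that the following has probability at least $1-C_1/\mathsf d-2/n$. Simultaneously for every architecture, every $\lambda>0$ and every trajectory satisfying i–ii,*
$$\liminf_{\mathcal T\ni t\to\infty}\ \frac1n\sum_i\Big[\{g_{\theta(t)}(x_i)-g_0(x_i)\}^2+\{G_{i1}(t)-h_i\}^2\Big]\ \ge\ \frac{c_1\,\mathsf d}{n\big(1+\sqrt{\max_iP_{ii}\,\log n}\big)}.$$

For example, take $g_0(x)=x_1$ and a design of rank $p$. Then $\mathsf d=p$, and the bound has order $p/n$ when the leverages are $O(1/\log n)$. Under its usual design conditions, the ordinary Lasso attains order $(\log p)/n$ for the same error. Because Theorem 6 is simultaneous, it also covers architectures, initializations and penalty levels chosen from the data.

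**Remark 7 (Unpenalized biases).** Theorems 5 and 6 remain true if every unit has its own unpenalized bias, provided Assumption ii compares $F$ with the risk of the best constant. The rescaling extends to the biases, so (1) becomes $L\lambda\|W\|_1=\langle v,N\theta\rangle$ for a fixed diagonal matrix $N$. This again excludes convergence, and (3) gives $\lambda\|W\|_1=O(E)$. The estimates (9) below follow, and the two proofs use nothing else about the trajectory.

## 5 Conclusion and Discussion

An input-layer penalty on a ReLU network behaves, late in training, like a penalty on all layers whose level decays polynomially. It can remove hidden units, but it does not in general keep irrelevant covariates out. This is compatible with the gains reported for DeepMed, which come from finitely many cross-validated epochs. Our results suggest treating the stopping time as part of the regularization, or controlling the hidden layers explicitly.

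Several limits should be kept in view.

- We study continuous time and the squared loss. A fixed step size adds second-order terms to the balance law and may halt the divergence.
- We do not determine whether $\ell<L$ occurs outside Theorems 3 and 4.
- The limit points satisfy first-order conditions, and we do not show that they are local minima.
- Theorem 6 concerns value and slope together. It does not by itself bound from below the bias of a direct or indirect effect estimator.

# Appendix

## A The power law of training trajectories

We use the following standard facts; see Bochnak et al. (1998) and, for (S4), Pawłucki (1984).

**(S1)** Sets defined by first-order formulas from semialgebraic sets are semialgebraic, and semialgebraic families of nonempty sets have semialgebraic selections. Hence limits in $[-\infty,\infty]$ of finitely many semialgebraic functions along a sequence in a semialgebraic set are also attained along a semialgebraic curve in that set. A semialgebraic set is null or contains a ball, and a semialgebraic map on a ball is $C^2$ on a smaller ball.

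**(S2)** A semialgebraic function of one variable has a convergent Puiseux expansion at $0^+$ and at $\infty$, which can be differentiated termwise.

**(S3)** Let $\phi\ge0$ and $\psi>0$ be semialgebraic on a set, with $\phi\to0$ whenever $\psi\to0$. Then $\phi\le\psi^\delta$ for some $\delta>0$ wherever $\psi$ is small enough.

**(S4)** Let $\phi$ be semialgebraic on $I\times(0,1)$, with $I$ an open interval. On some rectangle $I'\times(0,e_0)$ with $I'\subset I$, either $\phi\equiv0$ or $\phi(\alpha,e)=e^{k/N}h(\alpha,e^{1/N})$. Here $k\in\mathbb Z$, $N\ge1$ is an integer, and $h$ is analytic and nonvanishing near $\overline{I'}\times[0,e_0^{1/N}]$.

### Proof of Proposition 1

If $E$ reaches zero, the trajectory stops. If the trajectory converges, then $\int\|v\|_*^2dt<\infty$ and the closed graph give $0\in\mathcal DF$ at the limit. We may therefore assume that $E>0$ throughout and that $\theta(t)$ does not converge.

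On the semialgebraic set $\Sigma=\{(\theta,v):v\in\mathcal DF(\theta),\ E(\theta)>0\}$, define
$$\omega=\frac{r\|v\|_*}{E},\qquad \chi=-\frac{\langle v,\theta\rangle}{E},\qquad\text{so that }|\chi|\le\omega.$$
Along the trajectory put $\tau=-\log E$, which tends to infinity. Almost everywhere,
$$\dot\tau=\frac{\omega^2E}{r^2}=\omega\,\frac{\|\dot\theta\|}{r}\ \ge\ \omega\Big|\frac{d}{dt}\log r\Big|.\tag{5}$$

**Step 1: finitely many exponents.** Consider a semialgebraic curve in $\Sigma$ with $r\to\infty$ and $\omega$ bounded, parametrized by $r$. By (S2), $E\sim c\,r^{-\ell}$ for some rational $\ell$ and $c>0$, and $\theta'=\theta/r+o(1)$. The chain rule gives $rE'/E=-\chi+o(1)$, so $\chi\to\ell$.

Let $\Lambda$ be the set of limits of $\chi$ along sequences in $\Sigma$ with $r\to\infty$ and $\omega$ bounded. It is semialgebraic and, by (S1), consists of rationals. It is therefore finite.

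Fix an integer $M>\max(\Lambda\cup\{0\})$. There are $C,\delta>0$ such that every point of $\Sigma$ with $\omega\le2M$ and $r$ large satisfies
$$|\chi-\ell|\le r^{-\delta}\quad\text{and}\quad|\log(Er^\ell)|\le C\qquad\text{for some }\ell\in\Lambda.\tag{6}$$
The first bound follows from the definition of $\Lambda$ and (S3). If the second failed, (S1) would give a curve with $\chi\to\ell$ on which $Er^\ell$ tends to $0$ or $\infty$, contradicting the first paragraph. We call $\{|\log(Er^\ell)|\le C\}$ the *band* of $\ell$.

**Step 2: the trajectory escapes.** On $U=\Sigma\cap\{Er^M\le1\}$, we claim that $\omega\to\infty$ as $E\to0$. Otherwise some semialgebraic curve in $U$ has $E\to0$ and $\omega$ bounded. If $r\to\infty$ on it, its exponent lies in $\Lambda$ and is at least $M$, which is impossible. If $r$ is bounded, parametrize it by $e=E$. Then $1=\langle v,\theta'\rangle\le\omega e\|\theta'\|\to0$ by (S2), which is also impossible.

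By (S3), after decreasing $\delta$, we have $\omega\ge E^{-\delta}$ on $U$ for small $E$. While the trajectory is in $U$, (5) gives $\|\dot\theta\|/r\le e^{-\delta\tau}\dot\tau$.

Suppose $Er^M\le e^{-M}$ at a sufficiently late time. Then $\log r$ can increase by less than $1$ before the trajectory leaves $U$, so it never leaves. It then has finite length and converges, contrary to assumption. Hence eventually
$$M\log r>\tau-M,\tag{7}$$
and in particular $r\to\infty$.

**Step 3: one band is selected.** By (5) and (7), we cannot have $\omega>2M$ at almost every late time. By (6), some band is therefore visited at arbitrarily late times. Let $\ell$ be the largest exponent with this property. It is positive because $E\to0$.

For $\mu>0$, put $H_\mu=\log(Er^\mu)$. Where $\omega>0$, (5) gives
$$\dot H_\mu\le(\mu/\omega-1)\,\dot\tau.\tag{8}$$
Choose $\mu\in(0,\ell)$ with $[\mu,\ell)\cap\Lambda=\emptyset$. At late times with $|H_\mu|\le1$, the trajectory lies in no band. Thus $\omega>2M$ and $\dot H_\mu\le0$ at almost all such times.

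At late visits to the band of $\ell$ we have $H_\mu<-1$. It follows that $H_\mu\le0$ eventually, which excludes all bands with smaller exponents. So at almost every late time, either $\omega>2M$ or (6) holds with this $\ell$. In both cases $\omega\ge\ell-r^{-\delta}$.

**Step 4: asymptotics.** By Step 3 and (7), the positive part of $\ell/\omega-1$ is integrable against $d\tau$. By (8), $H_\ell$ converges in $[-\infty,\infty)$. The limit is finite because the trajectory keeps returning to the band. Thus $Er^\ell\to c>0$, and (8) also gives
$$\int^\infty|1-\ell/\omega|\,d\tau<\infty.$$

Put $\gamma=1+2/\ell$, so that $r^2/E\sim c^{2/\ell}e^{\gamma\tau}$. By (5), $dt=r^2E^{-1}\omega^{-2}d\tau$. Since eventually $\omega\ge\ell/2$, the difference $\omega^{-2}-\ell^{-2}$ is integrable against $d\tau$. Integration gives
$$t\sim\frac{c^{2/\ell}e^{\gamma\tau}}{\ell^2\gamma}\sim\frac{r^2}{\ell(\ell+2)E},$$
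which completes (2).

It follows that $dt/t\le C'd\tau$, so $\int^\infty|1-\ell/\omega|\,dt/t<\infty$. Choose $\kappa(t)\downarrow0$ so slowly that this integral stays finite when its integrand is divided by $\kappa(t)$. Let $\mathcal T$ be the set of late times at which the equation in Assumption i holds and $|1-\ell/\omega|\le\kappa(t)$. Markov's inequality shows that $\mathcal T$ is typical. Along it $\omega\to\ell$, and then $\chi\to\ell$ by (6). This is (3). ∎

## B The implicit penalty

### Proof of Theorem 2

By (1), a stationary point has $F=|y|^2/(2n)$. Assumption ii therefore excludes convergence. Since $\lambda\|W\|_1\le F(\theta(0))$, we have $\|A\|\sim r$, and (a) follows from (2).

Work along $\mathcal T$. Boundedness of $W$ and (3) give $\langle v_W,W\rangle=O(E/r)=o(E)$. Hence $-\langle v_A,A\rangle\sim\ell E$, and (1) gives (b). Hölder's inequality and $\|v_A\|_*\le\|v\|_*$ then give $\|v_A\|_*\sim\ell E/r$.

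The fitted values are $O(\|W\|_1\|A\|^L)=O(r^{L-\ell})$. If $\ell>L$, they would tend to zero, contradicting Assumption ii. Thus $\ell\le L$.

Rescaling preserves the admissible gates, so $\tilde u=(s^{-L}u_W,\,su_A)$ belongs to $\mathcal D\mathcal R(\tilde\theta)$. We have $-\tilde u_W/\varepsilon=S-v_W/\lambda$ and $v\to0$, which proves the first limit in (4). Since $u_A=v_A$, the other two ratios in (4) are both asymptotic to
$$\frac{s^2\,\ell E}{\varepsilon r^2}\sim\frac{s^{L+2}}{(\ell+2)\lambda t}=1.$$
Finally, $L\varepsilon\|\tilde W\|_1=L\lambda\|W\|_1\sim\ell E\sim\varepsilon\|\tilde A\|^2$. ∎

We record two consequences for later use. Write $[\theta,u]=\sum_b|\theta_bu_b|$, summing over all coordinates. Let $\Pi_{ij}=\rho_iG_{ij}/n$, so that $\Pi$ is the gradient of $\mathcal R$ in the design. Along $\mathcal T$,
$$[\theta,u]=O(E),\qquad X^\top\Pi=O(E).\tag{9}$$

The first estimate follows from $[\theta,u]\le\lambda\|W\|_1+\|\theta\|\|v\|_*$. For the second, a frozen-gate gradient in $W$ has the form $z\bar x_i^\top$, with slopes $G_{ij}=\langle W_{\cdot j},z\rangle$. Taking convex combinations and summing over $i$ gives
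$$\langle X_{\cdot k},\Pi_{\cdot j}\rangle=\langle W_{\cdot j},(u_W)_{\cdot k}\rangle.$$
The right side is at most $\|W\|_1(\lambda+\|v\|_*)$ in absolute value.

### Proof of Theorem 3

Work at late typical times, where $\|v\|_*\le\lambda/2$. For $L=1$, identity (1) holds for each unit:
$$\langle v_{w_j},w_j\rangle-v_{a_j}a_j=\lambda\|w_j\|_1,\qquad\text{so}\qquad\lambda\|w_j\|_1\le2|v_{a_j}a_j|.\tag{10}$$

**Step 1: $\beta$ is bounded.** Let $\mathcal K$ be the closed cone of $d=(d_j)$ such that each entry of $d_j$, and each $\langle d_j,\bar x_i\rangle$, is zero or has the sign of the corresponding quantity for $\beta_j$. Define
$$(Td)_i=\sum_j\operatorname{sign}(a_j)\,\mathbf 1\{\langle\beta_j,\bar x_i\rangle>0\}\,\langle d_j,\bar x_i\rangle.$$
For $d\in\mathcal K$, the gates at zero preactivations contribute nothing. Summing over $j$ with $\beta_j\ne0$ gives
$$\sum_j\frac{\langle v_{w_j},d_j\rangle}{|a_j|}=\frac1n\langle\rho,Td\rangle+\lambda\sum_j\frac{\|d_j\|_1}{|a_j|}.$$

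Since $\|v_W\|_\infty\le\lambda/2$, it follows that $Td=0$ forces $d=0$. By compactness, $\|d\|_1\le C|Td|$ on $\mathcal K$. Only finitely many pairs $(\mathcal K,T)$ occur, so $C$ can be chosen independently of time. Now $\beta\in\mathcal K$, and $T\beta$ is the bounded vector of fitted values. Hence $\beta$ is bounded.

**Step 2: the exponent.** Multiplying the inequality in (10) by $\|w_j\|_1$ gives
$$\lambda\|w_j\|_1^2\le2\|v\|_*\|\beta_j\|_1=O(E/r).$$
By Theorem 2(b), $E^2=O(E/r)$. Thus $\ell\ge1$, so $\ell=1$ and $E\asymp1/s\asymp1/r$.

**Step 3: optimality.** Take a sequence converging to the given limit point, and pass to a subsequence with $S\to S^*$. Then $S_j^*\in\partial\|\beta_j^*\|_1$ for $j\in\mathcal S$.

Let $d=\beta'-\beta^*$ with $\beta'\in\mathcal A$. Where the limiting preactivation is nonzero, the gate eventually agrees with its limit. Where it is zero, $\langle d_j,\bar x_i\rangle=0$. Because $\beta'$ and $\beta^*$ have the same fitted values, eventually
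$$\sum_{j\in\mathcal S}\frac{\langle u_{w_j},d_j\rangle}{|\tilde a_j|}=0.$$
As $u_{w_j}\to-\lambda S_j^*$, convexity shows that $\beta^*$ minimizes $\sum_{j\in\mathcal S}\|\beta_j\|_1/|a_j^*|$ over $\mathcal A$.

**Step 4: the weights.** If $q=2$, then (4) gives $\tilde u_A/\varepsilon+\tilde a\to0$. Dividing the identity in (10) by $\varepsilon$ gives $\|\tilde w_j\|_1=\tilde a_j^2+o(1)$. Hence $\|\beta_j^*\|_1=|a_j^*|^3$, which proves (a).

If $q=\infty$, then
$$\sum_j|v_{a_j}|\,(\|a\|_\infty-|a_j|)\le\|v_A\|_1\|a\|_\infty+\langle v_A,a\rangle=o(E).$$
For $j\in\mathcal S$, (10) gives $|v_{a_j}|\gtrsim E/r$. Hence $|a_j^*|=\|a^*\|_\infty$ for all such $j$, which proves (b). ∎

## C Generic responses and generic designs

The next lemma is an envelope theorem that allows the parameter to escape to infinity. It belongs to the family of Sard theorems for asymptotic critical values (Kurdyka, Orro and Simon, 2000; Ioffe, 2007), and uses parametrized Puiseux expansions as the former work does.

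**Lemma 8.** *Let $\Psi(\zeta,\theta)$ be locally Lipschitz and semialgebraic, with a semialgebraic gradient field $\mathcal D\Psi$ obeying the chain rule. Let $\mathcal C$ be the set of finite limits of $(\zeta_k,\Psi(\zeta_k,\theta_k),\pi_k)$, where*
$$(\pi_k,u_k)\in\mathcal D\Psi(\zeta_k,\theta_k),\qquad[\theta_k,u_k]\to0.$$
*Then $\mathcal C$ is semialgebraic, and every $C^1$ semialgebraic curve $(\zeta,\psi,\pi)$ in $\mathcal C$ satisfies $\psi'=\langle\pi,\zeta'\rangle$.*

*Proof.* The first claim follows from (S1). Let $\alpha$ parametrize the curve. For $e\in(0,1)$, choose semialgebraically $(\zeta,\theta,\pi,u)(\alpha,e)$ in the graph of $\mathcal D\Psi$ such that $[\theta,u]\le e$ and $(\zeta,\Psi,\pi)$ is within $e$ of the curve at $\alpha$.

By (S4), every interval contains a smaller one on which, as $e\to0$,
$$|\partial_\alpha\theta_b|\le C|\theta_b|\ \text{ for all }b,\qquad \partial_\alpha\zeta(\alpha,e)\to\zeta'(\alpha),\qquad \partial_\alpha\Psi\to\psi'(\alpha).$$
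For $e=1/k$ and almost every $\alpha$ in this interval, the chain rule gives
$$\partial_\alpha\Psi=\langle\pi,\partial_\alpha\zeta\rangle+\langle u,\partial_\alpha\theta\rangle=\langle\pi,\partial_\alpha\zeta\rangle+O(e).$$
Letting $k\to\infty$ proves the identity on a dense set. Continuity extends it to the whole curve. ∎

### Proof of Theorem 4

Write $\Phi(\theta)=(g_\theta(x_i))_{i\le n}$. We claim that for almost every $y$ there is $\eta_0>0$ such that
$$|\Phi(\theta)-y|\le\eta_0\quad\Longrightarrow\quad\Big[\theta,\sum_i\nu_iJ_i\Big]\ge\eta_0|\nu|\tag{11}$$
for all $\theta$, all $\nu\in\mathbb R^n$ and all gradients $J_i$ at $\theta$.

Apply Lemma 8 to $\Psi(\nu,\theta)=\langle\nu,\Phi(\theta)\rangle$, with gradients $(\Phi(\theta),\sum_i\nu_iJ_i)$. If the claim fails at $y$, then $(\nu,\langle\nu,y\rangle,y)\in\mathcal C$ for some unit vector $\nu$.

Suppose the set of such $y$ is not null. By (S1), we can choose $\nu(y)$ semialgebraic and $C^1$ on a ball. Along a segment in this ball, the lemma gives $\langle\nu,y\rangle'=\langle y,\nu'\rangle$, that is, $\langle\nu,y'\rangle=0$. This fails at the centre $y_0$ for the segment with direction $\nu(y_0)$. The claim follows.

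Take $y\ne0$ satisfying (11), and set $\eta=\min(\eta_0^2,|y|^2)/(2n)$. Then Assumption ii holds, and $|\rho|\le\eta_0$ after $t_0$. Along $\mathcal T$, applying (11) with $\nu=\rho/n$ and using (9) gives $|\rho|=O(E)$. Together with Theorem 2(b), this yields $F_\infty=0$ and
$$E=F=(\ell/L+o(1))E+O(E^2).$$
Hence $\ell=L$ and $E\asymp\varepsilon\asymp\|A\|^{-L}$, which proves (a).

The multipliers $\nu=\rho/(n\varepsilon)$ are bounded. Also $\tilde u/\varepsilon=\sum_i\nu_i\tilde J_i$, where the $\tilde J_i$ are gradients at the bounded parameter $\tilde\theta$. Passing to a subsequence in (4) and using the closed graph proves (b).

For (c), let $w_j$ and $o_j$ be the incoming and outgoing weights of a first-layer unit. Backpropagation gives
$$\|u_{w_j}\|_\infty\le C|\rho|\,\|A\|^{L-1}\|o_j\|\le C'\|o_j\|/\|A\|.$$
If $w_j\ne0$, the left side is at least $\lambda-\|v\|_*$, which tends to $\lambda$. ∎

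### Proof of Theorem 5

There are countably many architectures, so fix one. Fix also a covariate $j$. Regard the design as a variable, and apply Lemma 8 to
$$\Psi\big((X,\gamma),\theta\big)=\gamma\,\mathcal R(X,\theta),\qquad\text{with gradients }\big((\gamma\Pi,\mathcal R),\gamma u\big).$$
Let $\mathcal B_j$ be the semialgebraic set of designs $X$ for which there are $\gamma\ge0$, a number $R$ and a matrix $Q$ with
$$\big((X,\gamma),\gamma R,(Q,R)\big)\in\mathcal C,\qquad|Q|=1,\qquad Q_{\cdot j}=0,\qquad X^\top Q=0.\tag{12}$$
This set depends on neither $\lambda$ nor the trajectory.

**Step 1: every counterexample lies in some $\mathcal B_j$.** Note that $I_j=n|\Pi_{\cdot j}|^2$. If the conclusion fails, there are an index $j$ and a subsequence along which $|\Pi|$ is bounded below and $|\Pi_{\cdot j}|/|\Pi|\to0$.

The quantities $\gamma_k=1/|\Pi(t_k)|$, $\gamma_k\Pi(t_k)$ and $\mathcal R(\theta(t_k))$ are bounded. Along a further subsequence they converge, and by (9) their limits satisfy (12).

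**Step 2: each $\mathcal B_j$ is null.** Otherwise, by (S1), we can choose $\gamma,R,Q$ as semialgebraic $C^2$ functions on a ball of designs. Along any segment in the ball, Lemma 8 gives
$$(\gamma R)'=\langle Q,X'\rangle+R\gamma'.$$
Thus $Q=\gamma\nabla R$. Since $|Q|=1$, we have $\gamma>0$ and $\nabla R\ne0$.

The condition $Q_{\cdot j}=0$ now says that $R$ does not depend on the $j$th column of $X$ on this ball. The same is then true of $\nabla R$. But (12) also gives $X_{\cdot j}^\top\nabla R=0$ throughout the ball. Differentiating this identity in $X_{ij}$ shows that the $i$th row of $\nabla R$ vanishes, for every $i$. This contradicts $\nabla R\ne0$. ∎

## D The cost of irrelevant covariates

### Proof of Theorem 6

Put
$$b_i=\xi_ih_i,\qquad e_i=g_{\theta(t)}(x_i)-g_0(x_i),\qquad f_i=G_{i1}-h_i,\qquad\Delta=|e|^2+|f|^2.$$
Then
$$n\Pi_{i1}=(e_i-\xi_i)(h_i+f_i)=-b_i+e_ih_i-\xi_if_i+e_if_i.$$
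By (9), $P\Pi_{\cdot1}\to0$ along $\mathcal T$. Taking the inner product with $Pb$ gives
$$|Pb|^2\le B|Pb|\,(|e|+|f|)+\|Pb\|_\infty|e||f|+o(1).$$
The first term on the right is at most $\frac12|Pb|^2+B^2\Delta$, and $|e||f|\le\Delta/2$. Therefore
$$\liminf_{\mathcal T\ni t\to\infty}\Delta\ \ge\ \frac{|Pb|^2}{2B^2+\|Pb\|_\infty}.\tag{13}$$
The right side does not depend on the network or its training.

By independence, $\mathsf E|Pb|^2\ge\mathsf d/B$, and
$$\operatorname{Var}|Pb|^2\le2B^4\sum_{i,k}P_{ik}^2h_i^2h_k^2\le2B^6\,\mathsf d.$$
Chebyshev's inequality gives $|Pb|^2\ge\mathsf d/(2B)$ with probability at least $1-8B^8/\mathsf d$.

Finally, $|b_k|\le B^2$ and $\sum_kP_{ik}^2=P_{ii}$. Hoeffding's inequality and a union bound give
$$\|Pb\|_\infty\le2B^2\sqrt{\max_iP_{ii}\,\log n}$$
with probability at least $1-2/n$. Substituting both bounds into (13) and dividing by $n$ proves the theorem, with $c_1=1/(4B^3)$ and $C_1=8B^8$. ∎
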